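\documentclass[aps,pra,nofootinbib,onecolumn,notitlepage]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{On the Castellano--Sekatski entropy bound: a short proof by Poisson sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short, self-contained proof of the lower bound of Castellano and Sekatski on the Shannon entropy of a sum of $N$ iid discrete real random variables of finite variance, including its constant term. Drawing the number of summands from a Poisson distribution makes the incommensurable parts of the sum independent. The bound then follows from one chain of entropy inequalities and a one-dimensional estimate, which we prove directly. Neither the entropy of the multinomial distribution nor an entropic central limit theorem is assumed. In the degenerate case, where all parts are singletons, the printed constant contains a wrong power of a probability, and we prove the corrected statement.
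\end{abstract}

\maketitle

\section{Introduction and background}

Consider independent copies $X_1,X_2,\dots$ of a discrete real random variable $X$, and write $T_N:=X_1+\dots+X_N$, with $T_0:=0$. Throughout, $\chi$ is the set of values that $X$ takes with positive probability, logarithms are natural, and
\begin{equation}
    g(t):=\tfrac12\log(2\pi e\,t)
\end{equation}
is the differential entropy of a Gaussian of variance $t$. For $X$ of finite variance, Castellano and Sekatski~\cite[Theorem~9]{CS} proved that the Shannon entropy satisfies
\begin{equation}\label{eq:goal}
    H(T_N)\geq k\,g(N\lambda_1)-o(1)
\end{equation}
with an explicit $\lambda_1>0$, whenever $\chi$ contains $k$ incommensurable lattice sets that are not all singletons. The aim of this note is a simpler proof of their theorem, which is stated in full as Theorem~\ref{th:main}. That theorem also covers $k$ singletons. There the constant printed in~\cite{CS} needs a correction, explained in App.~\ref{app:constant}.

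The only earlier proof we know of is the original one. It imports two asymptotic formulas. One is the entropy of the multinomial distribution~\cite{Kaji}. The other is the entropy of sums of lattice variables, which Takano~\cite{Takano} approached through the local limit theorem, and which Gavalakis and Kontoyiannis~\cite{GK} derived from Barron's entropic central limit theorem~\cite{Barron}. We will not need the first formula. Of the second we need only the lower bound, whose proof fits in a few lines.

\begin{defn}\label{def:lattice}
A set of real numbers is a {\bf lattice set} if it is contained in $a+h\mathbb{Z}$ for some $a\in\mathbb{R}$ and $h>0$. If it has at least two points, the largest such $h$ is its {\bf maximal span}. A {\bf lattice random variable} is one whose support is a lattice set.
\end{defn}

\begin{thm}\label{th:lattice}
Let $Z$ be a non-constant lattice random variable with maximal span $h$ and $v:=\Var(Z)/h^2<\infty$. The sum $S_m$ of $m$ independent copies of $Z$ satisfies $H(S_m)\geq g(mv)-o(1)$ as $m\to\infty$.
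\end{thm}

We apply Fatou's lemma to the classical Fourier computation behind Gnedenko's local limit theorem~\cite{Gnedenko}.

\begin{proof}
After an affine change, $Z$ is integer valued with $h=1$. Let $\mu:=\mathbb{E}Z$ and $\phi(u):=\mathbb{E}\,e^{iu(Z-\mu)}=1-vu^2/2+o(u^2)$. For $0<|u|\leq\pi$ we have $|\phi(u)|<1$, since otherwise $Z$ would have span $2\pi/|u|>1$. So $(1-|\phi(u)|)/u^2$ extends to a positive continuous function on $[-\pi,\pi]$, and $|\phi(u)|\leq e^{-cu^2}$ on this interval for some $c>0$.

The rescaled histogram $f_m(x):=\sqrt m\,\Pr\big(S_m=\lfloor m\mu+x\sqrt m\rfloor\big)$ is a probability density with differential entropy $H(S_m)-\frac12\log m$. By Fourier inversion,
\begin{equation}
    f_m(x)=\frac1{2\pi}\int_{|u|\leq\pi\sqrt m}\phi\big(u/\sqrt m\big)^m e^{-iux_m}\,du,
    \qquad x_m:=\frac{\lfloor m\mu+x\sqrt m\rfloor-m\mu}{\sqrt m}\longrightarrow x .
\end{equation}
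The integrand has modulus at most $e^{-cu^2}$ and tends to $e^{-vu^2/2-iux}$. Hence all the $f_m$ are bounded by one constant $C$, and they converge pointwise to the centered Gaussian density $\gamma$ of variance $v$. As $f_m\log(C/f_m)\geq0$, Fatou's lemma gives
\begin{equation}
    \liminf_{m\to\infty}\Big[H(S_m)-\tfrac12\log m\Big]
    =\liminf_{m\to\infty}\int f_m\log\frac{C}{f_m}-\log C
    \geq\int\gamma\log\frac C\gamma-\log C=g(v),
\end{equation}
which is the claim.
\end{proof}

We will use this estimate with a Poisson number of summands. For any discrete $Z$ with iid partial sums $S_m$, and an independent Poisson variable $M$ of mean $t\geq0$, set
\begin{equation}
    \Pi(t):=H(M),\qquad F_Z(t):=H(S_M|M).
\end{equation}
Recall that adding an independent variable never lowers the entropy. Recall also Massey's bound~\cite{Massey} for an integer-valued $W$ of finite variance,
\begin{equation}\label{eq:massey}
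    H(W)\leq g\big(\Var(W)+\tfrac1{12}\big).
\end{equation}
It holds because $H(W)$ is the differential entropy of $W$ plus an independent uniform variable on $[0,1]$, and the Gaussian maximizes differential entropy at fixed variance.

\begin{cor}\label{cor:poisson}
As $t\to\infty$, we have $\Pi(t)=g(t)+o(1)$ and, for $Z$ as in Theorem~\ref{th:lattice}, $F_Z(t)\geq g(tv)-o(1)$.
\end{cor}

\begin{proof}
In law, $M$ is a sum of $\lfloor t\rfloor$ independent Poisson variables of mean one and an independent remainder. So Theorem~\ref{th:lattice} gives $\Pi(t)\geq g(t)-o(1)$, and Eq.~\eqref{eq:massey} gives the matching upper bound. Next, let $m:=\lceil t-t^{2/3}\rceil$. Chebyshev's inequality gives $\Pr(M<m)\leq t^{-1/3}$, so $F_Z(t)\geq(1-t^{-1/3})H(S_m)\geq g(tv)-o(1)$.
\end{proof}

\section{Incommensurable sets and a bound for every $N$}

The following is Definition~4 of~\cite{CS}, phrased in terms of lists, in which repetitions are allowed.

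\begin{defn}\label{def:incom}
Let $\chi_1,\dots,\chi_k$ be disjoint non-empty sets of real numbers, none equal to $\{0\}$. They are {\bf incommensurable} if, whenever two finite lists of elements of $\chi_1\cup\dots\cup\chi_k$ have the same length and the same sum, their entries in $\chi_j$ have the same sum for each $j$.
\end{defn}

Thus the length and the total of a list determine its $k$ subtotals. In a sample of fixed size these subtotals are in general dependent, which is how the multinomial distribution enters~\cite{CS}. In a sample of Poisson size they are independent. This is a classical device, used for entropy computations in~\cite{JS} and for abelian random walks in, for example,~\cite{BHS}. Here it introduces no error term, because $H(T_m)$ is concave in $m$, as observed by Kaimanovich and Vershik~\cite{KV}.

\begin{lem}\label{lem:concave}
If $H(X)<\infty$ and $M$ is Poisson of mean $N$, independent of the $X_i$, then $H(T_N)\geq H(T_M|M)$.
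\end{lem}

\begin{proof}
Since $H(T_{m+1}|X_1)=H(T_m)$, the increment $\Delta_m:=H(T_{m+1})-H(T_m)$ is the mutual information $I(X_1;T_{m+1})$. It is non-increasing in $m$, by data processing along the Markov chain $X_1\to T_{m+1}\to T_{m+2}$. Hence $H(T_m)\leq H(T_N)+(m-N)\Delta_N$ for all $m\geq0$. Now average over the law of $M$.
\end{proof}

The next inequality is the core of the argument. It needs no lattice or moment assumption.

\begin{thm}\label{th:finite}
Let $\chi_1,\dots,\chi_k\subset\chi$ be incommensurable, and numbered so that the singletons among them are $\chi_1,\dots,\chi_s$, where $0\leq s\leq k$. Let $Z_j$ be distributed as $X$ conditioned on $X\in\chi_j$, and put
\begin{equation}
    p_j:=\Pr(X\in\chi_j),\qquad q:=p_1+\dots+p_k,\qquad p_*:=p_{s+1}+\dots+p_k .
\end{equation}
Then for every $N\geq1$
\begin{equation}\label{eq:finite}
    H(T_N)\geq\sum_{j=1}^s\Pi(Np_j)+\Pi(Np_*)-\Pi(Nq)+\sum_{j=s+1}^kF_{Z_j}(Np_j).
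\end{equation}
\end{thm}

\begin{proof}
We may assume $H(X)<\infty$, since $H(T_N)\geq H(X)$. Take $M$ as in Lemma~\ref{lem:concave}. The sample $(M,X_1,\dots,X_M)$ has entropy $\Pi(N)+NH(X)$, so all the entropies below are finite.

Let $\chi_0:=\chi\setminus(\chi_1\cup\dots\cup\chi_k)$. For $j=0,\dots,k$, let $n_j$ be the number, and $Y_j$ the sum, of those $X_1,\dots,X_M$ that lie in $\chi_j$. By Poisson splitting,\footnote{With $p_0:=1-q$ and $m:=m_0+\dots+m_k$, the counts equal $(m_0,\dots,m_k)$ with probability $e^{-N}\frac{N^m}{m!}\cdot m!\prod_j\frac{p_j^{m_j}}{m_j!}=\prod_je^{-Np_j}\frac{(Np_j)^{m_j}}{m_j!}$. Given $M$ and the set in which each draw falls, the draws are independent and follow the conditional laws.} the pairs $(n_j,Y_j)$ are independent. Moreover, for $j\geq1$ the count $n_j$ is Poisson of mean $Np_j$ and, given $n_j$, the subtotal $Y_j$ is a sum of $n_j$ independent copies of $Z_j$. Write
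\begin{equation}
    n:=n_1+\dots+n_k,\qquad \bm Y:=(Y_1,\dots,Y_k),\qquad \bm K:=(n_1,\dots,n_s,\;n_{s+1}+\dots+n_k).
\end{equation}
Starting from Lemma~\ref{lem:concave}, we have
\begin{align}
    H(T_N)\geq H(T_M|M)
    &\geq H(Y_1+\dots+Y_k\,|\,n)\label{eq:a}\\
    &=H(\bm Y,\bm K\,|\,n)\label{eq:b}\\
    &=H(\bm K)-H(n)+H(\bm Y|\bm K)\label{eq:c}\\
    &\geq H(\bm K)-H(n)+\sum_{j=s+1}^kH(Y_j|n_j).\label{eq:d}
\end{align}
In~\eqref{eq:a} we condition further on $(n_0,Y_0)$, which is independent of $(n,\bm Y)$, and use $M=n_0+n$ and $T_M=Y_0+\dots+Y_k$. In~\eqref{eq:b}, $n$ and the total determine $\bm Y$ by incommensurability. They then determine $\bm K$, because $n_j=Y_j/x_j$ when $\chi_j=\{x_j\}$, where $x_j\neq0$. Eq.~\eqref{eq:c} is the chain rule, $n$ being a function of $\bm K$. In~\eqref{eq:d} we condition on all of $n_1,\dots,n_k$ and use the independence of the pairs.

The entries of $\bm K$ are independent Poisson variables of means $Np_1,\dots,Np_s,Np_*$, and $n$ is Poisson of mean $Nq$. So~\eqref{eq:d} is the right-hand side of~\eqref{eq:finite}.
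\end{proof}

The ideas of conditioning on the unused values, of reading the singleton counts off the subtotals, and of conditioning on the remaining counts are taken from~\cite{CS}. Poisson sampling lets us apply them in a single pass, and leaves only entropies of scalar variables.

\section{Canonical prepartitions and the main result}

It remains to specialize to lattice sets. We keep the terminology of~\cite{CS}.

\begin{defn}\label{def:prepartition}
A {\bf $k$-canonical prepartition} of $\chi$ is a collection of $k$ incommensurable lattice subsets of $\chi$. It is {\bf degenerate} if they are all singletons.
\end{defn}

\begin{thm}[Theorem~9 of \cite{CS}, with $\lambda_2$ corrected]\label{th:main}
Let $\{\chi_1,\dots,\chi_k\}$ be a $k$-canonical prepartition of $\chi$, with $s$, $p_j$, $q$ and $Z_j$ as in Theorem~\ref{th:finite}. For $j>s$ let $v_j:=\Var(Z_j)/h(\chi_j)^2$, where $h(\chi_j)$ is the maximal span of $\chi_j$. Assume that these $v_j$ are finite, as is the case when $\Var(X)<\infty$. Then, as $N\to\infty$,
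\begin{align}
    s<k:\quad &H(T_N)\geq\frac k2\log(2\pi eN\lambda_1)-o(1),
    &\lambda_1&:=\Bigg(p_1\cdots p_s\Big(1-\sum_{j=1}^s\frac{p_j}q\Big)\prod_{j=s+1}^kp_jv_j\Bigg)^{1/k},\label{eq:main1}\\
    s=k\geq2:\quad &H(T_N)\geq\frac{k-1}2\log(2\pi eN\lambda_2)-o(1),
    &\lambda_2&:=\Big(\frac{p_1\cdots p_k}{q}\Big)^{1/(k-1)}.\label{eq:main2}
\end{align}
\end{thm}

\begin{proof}
Insert Corollary~\ref{cor:poisson} into Eq.~\eqref{eq:finite}. For $s<k$ this gives
\begin{equation}
    H(T_N)\geq\sum_{j=1}^sg(Np_j)+g(Np_*)-g(Nq)+\sum_{j=s+1}^kg(Np_jv_j)-o(1),
\end{equation}
which is~\eqref{eq:main1}, since $p_*/q=1-\sum_{j\leq s}p_j/q$. For $s=k$ we have $\Pi(Np_*)=\Pi(0)=0$, and what is left is $\sum_{j=1}^kg(Np_j)-g(Nq)-o(1)$, which is~\eqref{eq:main2}.
\end{proof}

In the remaining case $s=k=1$ the bound reduces to $H(T_N)\geq0$. Choosing $k$ as large as possible gives the rank form of the result, Corollary~12 of~\cite{CS}.

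\begin{defn}
For $|\chi|\geq2$, the {\bf incommensurability rank} $r(\chi)$ is the supremum of the integers $k$ for which $\chi$ has a non-degenerate $k$-canonical prepartition.
\end{defn}

\begin{cor}\label{cor:rank}
Let $X$ be non-constant, with $\Var(X)<\infty$ and $r(\chi)<\infty$. Then
\begin{equation}
    H(T_N)\geq\frac{r(\chi)}2\log(2\pi eN\lambda_1)-o(1),
\end{equation}
where $\lambda_1$ is computed from any non-degenerate $r(\chi)$-canonical prepartition.
\end{cor}

Shifting $X$ by a constant does not change $H(T_N)$, so prepartitions of any translate of $\chi$ may be used as well. The variance matters only for the constant. Indeed, shrinking each non-singleton $\chi_j$ to two points preserves incommensurability and makes $v_j$ finite. So any non-degenerate $k$-canonical prepartition gives $H(T_N)\geq\frac k2\log N-O(1)$ without moment assumptions. In particular, $H(T_N)/\log N\to\infty$ when $r(\chi)=\infty$.

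\section{Conclusion}

The proof in~\cite{CS} first treats sets that partition $\chi$, using the multinomial formula and a binomial average of the lattice formula. It then reaches general prepartitions through a removal lemma and a second binomial average. Here the chain~\eqref{eq:a}--\eqref{eq:d} replaces both stages, for degenerate and non-degenerate prepartitions alike. The two imported asymptotic formulas are replaced by the one-dimensional Theorem~\ref{th:lattice} and its corollary, proved above in full.

The chain also explains the form of $\lambda_1^k$. A singleton contributes the factor $p_j$ through its Poisson count, and a larger set contributes $p_jv_j$ through its lattice sum. The remaining factor $p_*/q$ comes from the difference $\Pi(Np_*)-\Pi(Nq)$ of two Poisson entropies.

\appendix

\section{The constant in the degenerate case}\label{app:constant}

Eq.~(45) of~\cite{CS} has $q^k$ in the denominator of $\lambda_2$, where our Eq.~\eqref{eq:main2} has $q$. The two agree for $q=1$, but for $q<1$ the printed bound can fail.

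Let $X$ take the values $0,1,2$ with probabilities $0.98,\,0.01,\,0.01$. The sets $\{1\}$ and $\{2\}$ are incommensurable, since $n_1+n_2$ and $n_1+2n_2$ determine $n_1$ and $n_2$. The printed constant is $p_1p_2/q^2=1/4$, which would give $H(T_N)\geq g(N/4)-o(1)$. However, $\Var(X)\leq\mathbb{E}X^2=1/20$, so by Eq.~\eqref{eq:massey}
\begin{equation}
    H(T_N)\leq g\Big(\frac N{20}+\frac1{12}\Big)=g\Big(\frac N4\Big)-\frac12\log5+o(1).
\end{equation}

The discrepancy is only a slip in the last step of~\cite{CS}. There about $qN$ summands are retained, which multiplies $p_1\cdots p_k/q^k$ by $q^{k-1}$ and yields exactly~\eqref{eq:main2}. The corrected value also agrees with the remark in~\cite{CS} that merging two singletons leaves the bound unchanged. The non-degenerate bound and Corollary~\ref{cor:rank} are unaffected.

\end{document}
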